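# Approximating Weakest Linked k-Vertex Subsets using Principal Partition and Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

The weakest linked $k$-vertex subset problem, also called Min $k$-Vertex Cover, asks for $k$ vertices of a graph that touch as few edges as possible. Patkar and Narayanan obtained the approximation ratio 2 from the Principal Partition. We give a deterministic polynomial time algorithm with ratio $2-\Omega(\log\log k/\sqrt{\log k})$ for all graphs with positive edge weights. For simple unweighted graphs of maximum degree $\Delta\ge3$, we obtain the ratio $2-2/\Delta+\xi$ for every fixed $\Delta$ and $\xi>0$. We prove that the constant $2-2/\Delta$ is optimal for every $\Delta\geq 3$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 1 Introduction

Suppose that $k$ cells must be taken out of a circuit and that every wire attached to one of them has to be rerouted. The cheapest choice is a set of $k$ vertices touching the fewest edges. A set can be cheap because its vertices have small degrees, or because they share many edges. Sharing saves at most a factor of 2. This paper studies how much of that saving can be found efficiently.

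Let $G(V,E,w)$ be an undirected loopless graph. For $U\subseteq V$, we write $\Gamma(U)$, $E(U)$ and $\delta(U)$ for the sets of edges with at least one, with two, and with exactly one endpoint in $U$, respectively. Put $f(U)=w(\Gamma(U))$. The **weakest linked $k$-vertex subset** problem is to find a set attaining
$$\mathrm{OPT}=\min\{f(U):U\subseteq V,\ |U|=k\}.$$

**Remark 1** *Edge weights are positive rationals, and vertices are unweighted. We assume $2\le k<|V|$, since the other cases are immediate.*

Patkar and Narayanan [15, Theorem 19] gave a 2-approximation. It starts from a set of the Principal Sequence and adds vertices of smallest degree from the next set. Their analysis is tight: on $k$ disjoint cliques of $k$ vertices each, the algorithm may take one vertex from every clique.

Gandhi and Kortsarz [5] studied vertex weighted versions. They also showed that the Small Set Expansion Hypothesis (SSEH) of [16] excludes every constant ratio below 2 (see also [12]). Gupta, Lee and Li [7] and Manurangsi [12] gave approximation schemes whose running time is exponential in $k$. As far as we know, 2 has remained the best published polynomial time ratio for general graphs.

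We improve this ratio in two ways.

- For all edge weighted graphs we obtain the ratio $2-\Omega(\log\log k/\sqrt{\log k})$ (Theorem 12). Under SSEH the gain over 2 must tend to zero, unless $\mathrm P=\mathrm{NP}$.
- For simple unweighted graphs of fixed maximum degree $\Delta\ge3$, we obtain every constant ratio above $2-2/\Delta$ (Theorem 13). Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no constant ratio below $2-2/\Delta$ is possible (Theorem 15). For example, the threshold for $\Delta=3$ is $4/3$.

### Relation to Small Set Expansion

The difficult instances contain a set with very few outgoing edges. Such sets have been sought by semidefinite programming [2,17] and by random walks [1,8,13,14]. For $k=\sqrt{|V|}$, say, the polynomial time guarantees of these papers for output size $O(k)$ are nontrivial only when the expansion is $O(1/\log k)$. We need to handle expansion of order $\log\log k/\sqrt{\log k}$. We must also control the degrees of the chosen vertices, since a slight excess in degree would cancel the gain.

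Our algorithm runs a walk that loses mass at vertices of large degree. Either the walk exposes a cheap set, or it confines a good solution to a small region. In the second case we solve a semidefinite program on that region.

Several ingredients come from earlier work.

- The Principal Partition lower bound and the completion by smallest degrees are from [15].
- The semidefinite relaxation is that of Raghavendra, Steurer and Tetali [17]. Our rounding is a discrete variant of their random projection.
- The use of traces of powers and of truncation follows Arora, Barak and Steurer [1] and O'Donnell and Witmer [13].
- Tracking the mass of a walk above a threshold is in the spirit of Lovász and Simonovits [11]. Non-lazy walks and level sets for expansion close to 1 are studied in [3,18], and subsampling an oversized set appears in [8].
- Random sparsification as a route to bounded degree hardness is used by Trevisan [19] and by Lee and Manurangsi [9].

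## 2 Preliminaries and Notation

Let $d(v)$ be the weighted degree of $v$, and let $d(U)=\sum_{v\in U}d(v)$. Then
$$f(U)=d(U)-w(E(U)),\qquad 2f(U)=d(U)+w(\delta(U)).\tag{1}$$
We write $f_H$ when the graph is $H$. The function $f$ is monotone and submodular. For disjoint $A$ and $P$ we have $f(A\cup P)-f(A)=f_{G-A}(P)$.

We use one fact about the Principal Partition ([4,10]; see [15, Section 7]). In polynomial time one can find a rational $\lambda\ge0$ and sets $U^-\subset U^+$ such that $|U^-|\le k<|U^+|$ and both sets minimize $f(U)-\lambda|U|$ over $U\subseteq V$.

The indicator vectors of a set $X$ and of a vertex $u$ are $\chi_X$ and $\chi_u$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The principal submatrix of $W$ on $X$ is $W_X$. Vectors indexed by a subset are extended by zeros. Inequalities between vectors or matrices, and the positive part $(\cdot)_+$, are taken entrywise. The operator norm of a symmetric nonnegative matrix equals its largest eigenvalue and is at most its largest row sum.

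## 3 A Formulation Involving Cheap Subsets

Put
$$K=k-|U^-|,\qquad D=U^+\setminus U^-,\qquad G'=G-U^-,\qquad f'=f_{G'}.$$
Since $U^-$ and $U^+$ are minimizers,
$$\mathrm{OPT}\ge f(U^-)+\lambda K,\qquad f'(Y)\ge\lambda|Y|\ \text{ for all }Y\subseteq V\setminus U^-,\qquad f'(D)=\lambda|D|.\tag{2}$$
If $K=0$ or $\lambda=0$, any $k$-set between $U^-$ and $U^+$ is optimal. We therefore assume $K\ge1$ and $\lambda>0$.

**Lemma 2** *Let $A,Y\subseteq V\setminus U^-$ and $H=G'-A$. Then*
$$f_H(Y\setminus A)-\lambda|Y\setminus A|\le f'(Y)-\lambda|Y|.$$
*If $|A|\le K$, we can find in polynomial time a set of $K-|A|$ vertices of $H$ whose $f_H$-value is at most $2\lambda(K-|A|)$.*

**(Proof of Lemma 2:)** By submodularity and (2),
$$f_H(Y\setminus A)=f'(A\cup Y)-f'(A)\le f'(Y)-f'(Y\cap A)\le f'(Y)-\lambda|Y\cap A|.$$
Taking $Y=D$ and using (1), the vertices of $D\setminus A$ have average degree at most $2\lambda$ in $H$. There are more than $K-|A|$ of them. Choose the $K-|A|$ of smallest degree. $\square$

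Thus any partial solution can be completed at cost $2\lambda$ per vertex, and it is enough to collect small sets at a lower cost per vertex. After scaling, this is the following problem, with parameters $k$ and $\varepsilon$.

**Problem 3** *We are given an edge weighted graph $H$ and integers $K,m$ with $K/2<m\le K\le k$. Call a nonempty set $P$ **cheap** if $|P|\le m$ and $f_H(P)\le|P|$. Return a cheap set or report failure. Failure is permitted only if no nonempty set $X$ satisfies*
$$|X|\le K,\qquad 2f_H(X)\le(1+\varepsilon)|X|.\tag{3}$$

**Proposition 4** *Let $0<\varepsilon\le1$ be rational. A polynomial time algorithm for Problem 3 gives a polynomial time $(2-\varepsilon/6)$-approximation for the weakest linked $k$-vertex subset problem.*

**(Proof of Proposition 4:)** Let $\gamma=\varepsilon/3$ and start with $A=\emptyset$. While $|A|<K/2$, solve Problem 3 on $G'-A$, with all weights divided by $(2-\gamma)\lambda$ and with $m=K-|A|$. Add the returned set to $A$, or leave the loop if failure is reported. Finally, complete $U^-\cup A$ by Lemma 2.

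The resulting set $U$ has $k$ vertices, and
$$f(U)\le f(U^-)+2\lambda K-\gamma\lambda|A|.\tag{4}$$

If $\mathrm{OPT}\ge(1+\gamma)\lambda K$, then (2) and (4) give
$$f(U)\le \mathrm{OPT}+\lambda K\le\Big(1+\frac1{1+\gamma}\Big)\mathrm{OPT}\le(2-\gamma/2)\,\mathrm{OPT}.$$

Otherwise, let $Y$ consist of $K$ vertices of an optimal solution that lie outside $U^-$. Then $f'(Y)\le\mathrm{OPT}<(1+\gamma)\lambda K$. Whenever $|A|<K/2$, the set $X=Y\setminus A$ has more than $K/2$ vertices. Lemma 2 then gives
$$f_{G'-A}(X)\le\lambda|X|+\gamma\lambda K\le(1+2\gamma)\lambda|X|.$$
Since $2(1+2\gamma)/(2-\gamma)\le1+3\gamma$ for $\gamma\le1/3$, the set $X$ satisfies (3) after scaling. Failure is therefore never reported, and the loop ends with $|A|\ge K/2$. By (4) and (2),
$$f(U)\le f(U^-)+(2-\gamma/2)\lambda K\le(2-\gamma/2)\,\mathrm{OPT}.\qquad\square$$

## 4 An Algorithm to Find Cheap Subsets

We solve Problem 3 with the following parameters. No attempt is made to optimize the constants.
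$$L=\lceil\log_2k\rceil,\qquad r=6+\Big\lfloor\frac{\log_2L}{20}\Big\rfloor,\qquad \rho=2^{-r},\qquad \sigma=\frac{\rho^5}{512},$$
$$\varepsilon=\frac{2^{-60}\,r}{\lceil\sqrt L\rceil},\qquad t=\Big\lceil\frac{4L}r+\frac1\varepsilon\Big\rceil,\qquad \beta=\lceil26\varepsilon t\rceil+5,\qquad \tau=\frac{2^{1-\beta}}K.$$
They satisfy
$$rt\ge4L,\qquad \varepsilon t\ge1,\qquad \varepsilon\le2^{-18}\sigma,\qquad e^{-600\beta\varepsilon}\ge6\rho.\tag{5}$$
The first two inequalities are immediate. The third follows from $\sigma\ge2^{-39}L^{-1/4}$ and $r\le8L^{1/4}$. For the fourth, note that $\beta\le32\varepsilon t$ and $\varepsilon^2t\le4\varepsilon^2L/r+2\varepsilon\le2^{-58}r$. Hence $600\beta\varepsilon\le r/4\le r\ln2-\ln6$.

In this section all degrees and weights refer to $H$. A vertex of degree at most 1 is a cheap set by itself. If there is no such vertex and $K=1$, then (3) has no solution. We may therefore assume that all degrees exceed 1 and that $K\ge m\ge2$.

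### 4.1 Some Properties of a Damped Walk

Call a vertex **light** if $d(v)\le1+\sigma$, and **heavy** otherwise. Let $V_0$ be the set of light vertices. With $w_{uv}$ the total weight joining $u$ and $v$, define
$$W_{uv}=\frac{w_{uv}}{\max\{d(u),d(v)\}^2}.$$
This matrix is symmetric and nonnegative, and its row $v$ has sum at most $1/d(v)$. Put
$$\mathcal E(g)=g^T(I-W)g=\frac12\sum_{u,v}W_{uv}(g_u-g_v)^2+\sum_v\Big(1-\sum_uW_{uv}\Big)g_v^2.$$
The last expression shows that, for $g\ge0$,
$$\mathcal E\big((g-\tau\mathbf 1)_+\big)\le\mathcal E(g),\qquad \mathcal E(g)\ge\frac\sigma2\sum_{v\text{ heavy}}g_v^2.\tag{6}$$

**Lemma 5** *If $X$ satisfies (3), the largest eigenvalue of $W_X$ is at least $1-3\varepsilon$.*

**(Proof of Lemma 5:)** For $0\le x\le1$ we have $x^2\ge1-2(1-x)$. Hence
$$W_{uv}\ge w_{uv}\Big(1-2\big(1-\tfrac1{d(u)}\big)-2\big(1-\tfrac1{d(v)}\big)\Big).$$
Let $q=d(X)-|X|\ge0$. Summing over ordered pairs in $X$ gives
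$$\chi_X^TW\chi_X\ge d(X)-w(\delta(X))-4q=|X|-w(\delta(X))-3q.$$
By (1) and (3), $w(\delta(X))+q\le\varepsilon|X|$. The assertion follows. $\square$

The algorithm searches for a vector of the following kind.

**Definition 6** *A **witness** is a nonzero vector $g\ge0$, supported on $V_0$, such that*
$$g^TWg\ge\rho\|g\|^2\qquad\text{and}\qquad\|g\|_1^2\le\frac{4K}\rho\|g\|^2.$$

### 4.2 The Algorithm

1. For every vertex $u$ and every $0\le i\le t$, compute $J_i(u)=\{v:(W^i\chi_u)_v>1/K\}$.
2. For every $u$ and every $i<t$, let $Y=(J_i(u)\cup J_{i+1}(u))\cap V_0$. If $\|W_Y\|>\rho$, find a vector $g\ge0$ on $Y$ with $g^TWg>\rho\|g\|^2$.
3. For every $u$, compute $\pi_u=(W^{2t}+W^{2t+1})\chi_u$ and $T_u=\{v:\pi_u(v)>\tau\}$. Apply the procedure of Lemma 8 to $T_u$.
4. If Step 2 or Step 3 found a witness, convert it to a cheap set by Lemma 7. Otherwise report failure.

Since $\|W^i\chi_u\|_1\le1$, we have $|J_i(u)|\le K$ and $|T_u|\le2/\tau\le e^\beta K$.

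A vector found in Step 2 has at most $2K$ nonzero entries, so it is a witness by the Cauchy–Schwarz inequality. Step 2 can be performed in exact arithmetic. Symmetric Gaussian elimination either shows that $\rho I-W_Y$ is positive semidefinite or returns a vector on which its quadratic form is negative. We take the absolute values of the entries of that vector.

### 4.3 Computing Cheap Sets and Witnesses

**Lemma 7** *A cheap set can be computed from a witness in polynomial time.*

**(Proof of Lemma 7:)** For the analysis, normalize the witness so that $\|g\|=1$. Let $Q_\theta=\{v:g_v^2>\theta\}$, so that $\int_0^\infty|Q_\theta|\,d\theta=1$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\chi_{Q_\theta}^TW\chi_{Q_\theta}\,d\theta=\sum_{u,v}W_{uv}\min(g_u^2,g_v^2)\ge\frac{(g^TWg)^2}{\sum_{u,v}W_{uv}\max(g_u^2,g_v^2)}\ge\frac{\rho^2}2.$$
Put $\theta_0=\rho^2/(4\|g\|_1)$. The range $\theta<\theta_0^2$ contributes at most
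$$\sum_v\min(g_v^2,\theta_0^2)\le\theta_0\|g\|_1=\rho^2/4.$$
Hence some nonempty $Q=Q_\theta$ with $\theta\ge\theta_0^2$ has $\chi_Q^TW\chi_Q\ge\rho^2|Q|/4$. Since $w_{uv}\ge W_{uv}$, this set satisfies
$$w(E(Q))\ge\frac{\rho^2}8|Q|,\qquad |Q|\le\frac{\|g\|_1}{\theta_0}\le\frac{16K}{\rho^3}.$$
We find such a set by trying all level sets.

If $|Q|\le m$, let $P=Q$. Otherwise, repeatedly delete a vertex of smallest weighted degree in the current induced subgraph, until a set $P$ of $m$ vertices remains. A deletion from $j$ vertices preserves at least a fraction $1-2/j$ of the induced weight. Using $m-1\ge K/4$, we get
$$\frac{w(E(P))}{|P|}\ge\frac{m-1}{|Q|-1}\cdot\frac{\rho^2}8\ge\frac{\rho^3}{64}\cdot\frac{\rho^2}8=\sigma.$$
In both cases $w(E(P))\ge\sigma|P|$. All vertices of $P$ are light, so (1) gives $f_H(P)\le(1+\sigma)|P|-\sigma|P|=|P|$. $\square$

**Lemma 8** *There is a deterministic polynomial time procedure with the following guarantee. Given a set $T$ with $|T|\le e^\beta K$, it finds a witness whenever some nonzero $h\ge0$, supported on at most $K$ vertices of $T$, satisfies $\mathcal E(h)\le144\varepsilon\|h\|^2$.*

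**(Proof of Lemma 8:)** *The relaxation.* We look for a positive semidefinite matrix $R$, indexed by $T$ and with nonnegative entries, such that
$$\operatorname{tr}R=1,\qquad\sum_{u,v}R_{uv}\le2K,\qquad\operatorname{tr}\big((I-W_T)R\big)\le150\varepsilon.\tag{7}$$
Suppose that $h$ exists, and normalize it to $\|h\|=1$. Let $R_0$ be any symmetric matrix of trace 1 within Frobenius distance $1/(4|T|)$ of $(I+\mathbf 1\mathbf 1^T)/(2|T|)$. Then $(1-\theta)hh^T+\theta R_0$ is feasible for $\theta=\varepsilon/|T|$.

The feasible region is therefore bounded and contains a ball of inverse polynomial radius in the hyperplane $\operatorname{tr}R=1$. The ellipsoid method [6] finds a rational feasible $R$ in polynomial time. If it finds none within this time bound, the procedure stops.

Discard the indices with $R_{vv}=0$. Write $R_{uv}=a_ua_vc_{uv}$, where $a_v=\sqrt{R_{vv}}$ and $c_{uv}=\langle y_u,y_v\rangle\in[0,1]$ for unit vectors $y_v\in\mathbb R^T$. The last constraint in (7) becomes
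$$\mathcal E(a)+\sum_{u,v}W_{uv}a_ua_v(1-c_{uv})\le150\varepsilon.\tag{8}$$
Both terms are nonnegative. By (6) and (5), the restriction of $a$ to heavy vertices has norm at most $\sqrt{300\varepsilon/\sigma}\le1/10$. As $\|a\|=1$ and $\|W\|\le1$, it follows that
$$\sum_{u,v\in V_0}W_{uv}a_ua_v\ge1-150\varepsilon-\frac2{10}\ge\frac12.\tag{9}$$

*The rounding.* Form $z_v$ by repeating each coordinate of $y_v/2$ exactly $4\beta$ times. Then $|z_{v,i}|\le1/2$ and $\|z_u-z_v\|^2=2\beta(1-c_{uv})$. Take independent uniform signs $s_i$ and put
$$g_v=a_v\prod_i(\cos z_{v,i}+s_i\sin z_{v,i})\quad\text{for }v\in T\cap V_0,$$
with $g_v=0$ elsewhere. Then $g\ge0$, and for $u,v\in T\cap V_0$,
$$\mathbb E[g_ug_v]=a_ua_v\prod_i\cos(z_{u,i}-z_{v,i}).$$
Since $e^{-x^2}\le\cos x\le e^{-x^2/2}$ for $|x|\le1$,
$$a_ua_ve^{-2\beta(1-c_{uv})}\le\mathbb E[g_ug_v]\le a_ua_ve^{-\beta(1-c_{uv})}.\tag{10}$$

In particular $\mathbb E\|g\|^2\le1$. Convexity gives $e^{-\beta(1-c)}\le c+e^{-\beta}$ on $[0,1]$, so
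$$\mathbb E\|g\|_1^2\le2K+e^{-\beta}|T|\le3K.$$
Give each light pair $(u,v)$ the weight $W_{uv}a_ua_v$. By (8) and (9), the weighted average of $1-c_{uv}$ is at most $300\varepsilon$. Jensen's inequality, together with (9), (10) and (5), yields
$$\mathbb E[g^TWg]\ge\tfrac12e^{-600\beta\varepsilon}\ge3\rho.$$
Consequently
$$\Psi(g)=g^TWg-\rho\|g\|^2-\frac\rho{4K}\|g\|_1^2$$
has expectation at least $\rho$. Every outcome with $\Psi(g)>0$ is a witness, because $g^TWg\le\|g\|^2$.

*Derandomization.* The function $\Psi$ is a linear combination of the products $g_ug_v$. After some signs are fixed, the conditional expectation of $g_ug_v$ is still an explicit product. We fix the signs one at a time, each time choosing the larger conditional expectation of $\Psi$.

There are polynomially many factors, each of absolute value at most 2. Polynomially many bits of precision therefore keep the total error below $\rho/2$, including the final rounding of $g$ to a nonnegative rational vector. $\square$

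### 4.4 Justification of the Algorithm

We show that Step 3 succeeds if (3) has a solution and Step 2 finds nothing. Step 2 gives no information about heavy vertices, so the walk may stay concentrated on them. The next lemma shows that the damping removes almost all such mass.

**Lemma 9** *If Step 2 finds no witness, then for every vertex $u$,*
$$\big\|(W^t\chi_u-\mathbf 1/K)_+\big\|_1\le2e^{-\sigma t/16}.$$

**(Proof of Lemma 9:)** Let $x_i=(W^i\chi_u-\mathbf 1/K)_+$, whose support is $J_i=J_i(u)$. We have $x_0\le\chi_u$, and $W\mathbf 1\le\mathbf 1$ implies $x_{i+1}\le Wx_i$. Hence $\|x_t\|_1$ is at most the total weight $\prod_iW_{v_iv_{i+1}}$ of the walks $u=v_0,v_1,\dots,v_t$ with $v_i\in J_i$ for all $i$.

First consider walks for which at least $t/8$ of the positions $0,\dots,t-1$ are heavy. Multiplying every heavy row of $W$ by $1+\sigma$ leaves all row sums at most 1. These walks therefore have total weight at most
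$$(1+\sigma)^{-t/8}\le e^{-\sigma t/16}.$$

Every other walk has at least $3t/4-1\ge t/2$ steps with both ends light. Fix which positions are heavy; there are at most $2^t$ choices. The weights of the walks with this pattern, summed by endpoint, form a vector obtained from $\chi_u$ by applying $t$ submatrices of $W$.

Each of these submatrices has norm at most 1. For a step with both ends light, it is a submatrix of some $W_Y$ tested in Step 2, and so has norm at most $\rho$. The resulting vector thus has norm at most $\rho^{t/2}$, and it has at most $K$ nonzero entries. The total weight over all these patterns is at most
$$2^t\sqrt K\,\rho^{t/2}\le\sqrt k\,\rho^{t/4}\le\rho^{t/8}\le e^{-\sigma t/16}.$$
Here we used $r\ge4$ and $rt\ge4L$. $\square$

**Lemma 10** *Suppose that $X$ satisfies (3) and Step 2 finds no witness. Then there are a vertex $u$ and a vector $g$ supported on $X$ such that*
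$$0\le g\le\pi_u,\qquad \mathcal E(g)\le72\varepsilon\|g\|^2,\qquad\|g\|^2\ge\frac{e^{-18\varepsilon t}}{2K}.$$

**(Proof of Lemma 10:)** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W_X$, with orthonormal eigenvectors $\varphi_i$. By Lemma 5, $\mu_1\ge e^{-4\varepsilon}$.

Obtain $F$ from $(W_X)^t$ by lowering every entry larger than $1/K$ to $1/K$. As $|X|\le K$, the Frobenius norm of $F$ is at most 1. The matrix $(W_X)^t-F$ is symmetric and nonnegative. Since $(W_X)^t\le(W^t)_X$, Lemma 9 bounds its row sums. With (5), this gives
$$\|(W_X)^t-F\|\le2e^{-\sigma t/16}\le\tfrac12e^{-4\varepsilon t}\le\tfrac12\mu_1^t.$$
It follows that $\|F\varphi_1\|\ge\mu_1^t/2$.

Define
$$Z_j=\sum_{u\in X}\|(W_X)^jF\chi_u\|^2=\sum_i\mu_i^{2j}\|F\varphi_i\|^2.$$
Then $Z_0\le1$ and $Z_t\ge\mu_1^{4t}/4\ge e^{-18\varepsilon t}$. By the Cauchy–Schwarz inequality, the ratios $Z_{j+1}/Z_j$ are nondecreasing. Therefore
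$$Z_{t+1}/Z_t\ge(Z_t/Z_0)^{1/t}\ge1-18\varepsilon.$$

For $u\in X$ put $g^{(u)}=(I+W_X)(W_X)^tF\chi_u$. All the matrices involved are nonnegative, so $0\le g^{(u)}\le\pi_u$ and $\sum_u\|g^{(u)}\|^2\ge Z_t$. Since $(1-x)(1+x)^2\le2(1-x^2)$ on $[-1,1]$,
$$\sum_u\mathcal E(g^{(u)})\le2(Z_t-Z_{t+1})\le36\varepsilon Z_t.$$
Hence some $u\in X$ satisfies
$$\|g^{(u)}\|^2-\frac{\mathcal E(g^{(u)})}{72\varepsilon}\ge\frac{Z_t}{2K}.$$
As $\mathcal E\ge0$, the vector $g^{(u)}$ has all the required properties. $\square$

**Proposition 11** *The algorithm of Section 4.2 solves Problem 3 in deterministic polynomial time.*

**(Proof of Proposition 11:)** Since $t=O(\log k)$, all the matrix powers can be computed exactly in polynomial time. The remaining steps are polynomial by Section 4.2 and Lemmas 7 and 8. Any set returned is cheap.

Suppose that $X$ satisfies (3) and Step 2 finds no witness. Take $u$ and $g$ from Lemma 10, and put $h=(g-\tau\mathbf 1)_+$. This vector is supported on $X\cap T_u$. Since $2^{26}\ge e^{18}$,
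$$\tau\le\frac{e^{-18\varepsilon t}}{16K}\le\frac{\|g\|^2}8.$$
Also $\|g\|_1\le\|\pi_u\|_1\le2$. Thus
$$\|h\|^2\ge\|g\|^2-2\tau\|g\|_1\ge\|g\|^2/2.$$
By (6), $\mathcal E(h)\le\mathcal E(g)\le144\varepsilon\|h\|^2$. Lemma 8 now shows that Step 3 finds a witness. $\square$

Propositions 4 and 11, with our value of $\varepsilon$, give the first main result.

**Theorem 12** *There is an absolute constant $c>0$ and a deterministic polynomial time algorithm with the following guarantee. Given a graph with positive rational edge weights and an integer $4\le k\le|V|$, it returns a set $U$ of exactly $k$ vertices with*
$$w(\Gamma(U))\le\Big(2-c\,\frac{\log\log k}{\sqrt{\log k}}\Big)\mathrm{OPT}.$$

## 5 The Case of Bounded Degree

### 5.1 An Improved Performance Guarantee

In an unweighted graph, a large connected set saves almost one edge per vertex. We choose connected pieces inside the block $D$, where the average degree is under control.

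**Theorem 13** *Fix $\Delta\ge3$ and $\xi>0$. On simple unweighted graphs of maximum degree at most $\Delta$, the weakest linked $k$-vertex subset problem has a deterministic polynomial time $(2-2/\Delta+\xi)$-approximation.*

**(Proof of Theorem 13:)** Some optimal solution contains as many isolated vertices as possible. We take these first and reduce $k$ accordingly. We may thus assume that there are no isolated vertices, so $f(U)\ge|U|/2$ for all $U$. If $k\le(8\Delta^2/\xi)^2$, we try all $k$-sets.

Otherwise use the notation of Section 3. From $f(U^+)\le\lambda|U^+|$ we get $\lambda\ge1/2$. Applying (2) to $Y=V\setminus U^-$ gives $\lambda\le\Delta/2$. Hence
$$0\le2\lambda-1\le(2-2/\Delta)\lambda.\tag{11}$$

The function $f'$ is additive over the components of $G[D]$. By (2), every component $C$ therefore satisfies $f'(C)=\lambda|C|$. Add whole components to $U^-$, in any order, as long as they fit. Suppose that $j>0$ vertices are still needed from the next component $C$, where $j<|C|$.

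Let $\ell=\lceil\sqrt k\rceil$ and root a spanning tree of $G[C]$. Repeatedly cut off a minimal rooted subtree having at least $\ell$ vertices. This partitions $C$ into connected pieces of at most $\Delta\ell$ vertices, of which at most one has fewer than $\ell$ vertices.

Order the pieces by increasing average degree in $G'$, and take the shortest prefix with at least $j$ vertices. Its union $P$ has $j'\le j+\Delta\ell$ vertices. By (1), the average degree of $C$ in $G'$ is at most $2\lambda$, so the same holds for $P$. The pieces in $P$ contain at least $j'-j'/\ell-1$ tree edges. Thus
$$f'(P)\le(2\lambda-1)j'+j'/\ell+1\le(2\lambda-1)j+4\Delta^2\sqrt k.$$

Keep any $j$ vertices of $P$. By (11), (2) and $\mathrm{OPT}\ge k/2$, the resulting $k$-set costs at most
$$f(U^-)+\Big(2-\frac2\Delta\Big)\lambda K+4\Delta^2\sqrt k\le\Big(2-\frac2\Delta+\frac{8\Delta^2}{\sqrt k}\Big)\mathrm{OPT}.\qquad\square$$

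### 5.2 Hardness of Improving the Guarantee

The expansion of a vertex set $S$ in a $d_0$-regular graph is $|\delta(S)|/(d_0|S|)$. The **Small Set Expansion Hypothesis** [16] asserts that for every $\eta>0$ there is $\nu>0$ for which it is NP-hard to distinguish the following cases, given a regular graph $G_0$ on $n$ vertices.

- *Yes:* some set of $\nu n$ vertices has expansion at most $\eta$.
- *No:* every set of $\nu n$ vertices has expansion at least $1-\eta$.

Let $G_0$ be such an instance, of degree $d_0$. Let $M$ be its adjacency matrix divided by $d_0$. Put $N=d_0n$ and $k=\nu nN$. We construct a random $\Delta$-regular multigraph $\widehat G$ as follows.

1. Replace each vertex $v$ by a cloud of $N$ vertices, each carrying $\Delta$ half-edges.
2. Split the $\Delta N$ half-edges of cloud $v$ uniformly at random into classes $(v,v')$ of sizes $\Delta NM_{vv'}$.
3. Join the classes $(v,v')$ and $(v',v)$ by a uniformly random perfect matching.

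All these choices are independent.

Fix any collection of disjoint pairs of half-edges. The probability that all of them become edges is at most
$$\prod_{\text{pairs}}\frac{e^3M_{vv'}}{\Delta N},\tag{12}$$
where $v,v'$ are the clouds of the pair. To see this, use $b(b-1)\cdots(b-j+1)\ge(b/e)^j$ for $j\le b$. Each prescribed class membership then contributes a factor of at most $eM_{vv'}$. Given the memberships, each prescribed matched pair contributes a factor of at most $e/(\Delta NM_{vv'})$.

**Lemma 14** *Fix $\Delta\ge3$ and $0<\alpha<1$. Let $\eta>0$ satisfy $e^4\Delta(6e^4\Delta\eta/\alpha)^\alpha\le1/e$. In the No case, with probability $1-o(1)$ as $n\to\infty$, every set of $k$ vertices of $\widehat G$ spans at most $(1+\alpha)k$ edges.*

**(Proof of Lemma 14:)** Let $s=\nu n\ge2$. We first show that
$$x^TMx\le6\eta s\qquad\text{for all }x\in[0,1]^n\text{ with }\textstyle\sum_vx_v\le s.\tag{13}$$
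By bilinearity and nonnegativity, there are sets $S,S'$ of size $s$ with
$$x^TMx\le\chi_S^TM\chi_{S'}\le\chi_{S\cup S'}^TM\chi_{S\cup S'}.$$
A random $s$-subset of $S\cup S'$ retains each pair with probability at least $1/6$. In the No case every $s$-set $Y$ has $\chi_Y^TM\chi_Y\le\eta s$. This proves (13).

Let $q=\lceil\alpha k\rceil$, and suppose that some $k$-set spans at least $k+q$ edges. Delete the tree components of its induced subgraph. The remaining set $U$ spans at least $|U|+q$ edges, and each of its components contains a cycle. We can therefore assign to every vertex of $U$ a distinct incident edge inside $U$, and choose $q$ further edges inside $U$. We bound the expected number of such configurations.

Fix the numbers $Nx_v$ of vertices of $U$ in the clouds, so that $\sum_vx_v\le s$. There are at most $\prod_v(e/x_v)^{Nx_v}$ choices of $U$, where products run over $x_v>0$.

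For a vertex of $U$ in cloud $v$, the factors in (12), summed over all choices of its assigned edge, total at most
$$\Delta\sum_{v'}\Delta Nx_{v'}\cdot\frac{e^3M_{vv'}}{\Delta N}=e^3\Delta(Mx)_v.$$
For the $q$ further edges the corresponding sum is at most $(e^3\Delta N\,x^TMx)^q/q!$. By (13) and $q!\ge(q/e)^q$, the expected number of configurations with this $x$ is at most
$$(e^4\Delta)^k\;\prod_v\Big(\frac{(Mx)_v}{x_v}\Big)^{Nx_v}\;\Big(\frac{6e^4\Delta\eta k}q\Big)^q.$$

The middle product is at most 1. This follows from $z\le e^{z-1}$ and $\sum_v(Mx)_v=\sum_vx_v$, where the sums run over all clouds. By the choice of $\eta$, the whole expression is at most $e^{-k}$.

There are at most $(N+1)^n$ choices of $x$, and $(N+1)^ne^{-\nu nN}=o(1)$. $\square$

**Theorem 15** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\Delta\ge3$ and $\xi>0$, no polynomial time algorithm approximates the weakest linked $k$-vertex subset problem within $2-2/\Delta-\xi$ on simple unweighted graphs of maximum degree at most $\Delta$.*

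**(Proof of Theorem 15:)** Choose $0<\alpha<1$ so small that
$$\frac{2(\Delta-1-2\alpha)}{(1+\alpha)\Delta}>2-\frac2\Delta-\xi.$$
Choose $\eta\le\alpha$ as in Lemma 14, and take $\nu$ from SSEH. Obtain a simple graph $G$ from $\widehat G$ by keeping one edge from each parallel class.

By (12), the expected number of pairs of parallel edges is at most
$$\sum_{v,v'}N^2\Delta^4\Big(\frac{e^3M_{vv'}}{\Delta N}\Big)^2\le e^6\Delta^2n=o(k).$$
So with probability $1-o(1)$ at most $\alpha k$ edges are deleted.

In the Yes case, the clouds of the promised set contain $k$ vertices, and at most $\eta\Delta k$ edges leave them. By (1),
$$\mathrm{OPT}\le(1+\alpha)\Delta k/2.$$
In the No case, Lemma 14 and (1) show that, with probability $1-o(1)$,
$$\mathrm{OPT}\ge\Delta k-(1+\alpha)k-\alpha k=(\Delta-1-2\alpha)k.$$
An algorithm with the stated ratio would distinguish the two cases in randomized polynomial time, contrary to the assumptions. $\square$

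## 6 Conclusion

The Principal Partition allows any partial solution to be completed at a controlled cost, so savings on small subsets carry over to the whole solution. This gives the ratio $2-\Omega(\log\log k/\sqrt{\log k})$ on all edge weighted graphs. On simple unweighted graphs of fixed maximum degree $\Delta\ge3$, the approximation threshold is $2-2/\Delta$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The constant in Theorem 12 is very small, so that result is of theoretical interest only. We do not know whether its dependence on $k$ is optimal.

## References

[1] S. Arora, B. Barak and D. Steurer: Subexponential algorithms for Unique Games and related problems, *J. ACM*, vol. 62, 2015.

[2] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor and R. Schwartz: Min-max graph partitioning and small set expansion, *Proc. FOCS*, 2011, pp. 17-26.

[3] S.O. Chan, T.C. Kwok and L.C. Lau: Random walks and evolving sets: faster convergences and limitations, *Proc. SODA*, 2017.

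[4] S. Fujishige: *Submodular Functions and Optimization*, North Holland, 1991.

[5] R. Gandhi and G. Kortsarz: On set expansion problems and the small set expansion conjecture, *Discrete Applied Mathematics*, vol. 194, 2015.

[6] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] A. Gupta, E. Lee and J. Li: An FPT algorithm beating 2-approximation for k-cut, *Proc. SODA*, 2018. arXiv:1710.08488.

[8] T.C. Kwok and L.C. Lau: Finding small sparse cuts locally by random walk, 2012. arXiv:1204.4666.

[9] E. Lee and P. Manurangsi: Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs, *Proc. ITCS*, 2024.

[10] H. Narayanan: *Submodular Functions and Electrical Networks*, North Holland, 1997.

[11] L. Lovász and M. Simonovits: The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. FOCS*, 1990, pp. 346-354.

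[12] P. Manurangsi: A note on Max k-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation, *Proc. SOSA*, 2019. arXiv:1810.03792.

[13] R. O'Donnell and D. Witmer: Markov chain methods for small-set expansion, 2012. arXiv:1204.4688.

[14] S. Oveis Gharan and L. Trevisan: Approximating the expansion profile and almost optimal local graph clustering, *Proc. FOCS*, 2012. arXiv:1204.2021.

[15] S.B. Patkar and H. Narayanan: Improving graph partitions using submodular functions, *Discrete Applied Mathematics*, vol. 131, 2003. Numbering refers to the preprint of 23 March 2002.

[16] P. Raghavendra and D. Steurer: Graph expansion and the Unique Games Conjecture, *Proc. STOC*, 2010, pp. 755-764.

[17] P. Raghavendra, D. Steurer and P. Tetali: Approximations for the isoperimetric and spectral profile of graphs and related parameters, *Proc. STOC*, 2010, pp. 631-640.

[18] D. Steurer: *On the Complexity of Unique Games and Graph Expansion*, Ph.D. thesis, Princeton University, 2010.

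[19] L. Trevisan: Non-approximability results for optimization problems on bounded degree instances, *Proc. STOC*, 2001.
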